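\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hdisc}{\mathrm{hdisc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Online Positive Semidefinite Programming,\\ Private Query Release, and Matrix Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online semidefinite programs whose variable is a $d\times d$ positive semidefinite matrix $X$ that may only grow. Convex covering constraints arrive one at a time and must be satisfied on arrival. The goal is to minimize the spectral norm of $\Phi(X)$, for a given positive linear map $\Phi$ into the $k\times k$ matrices. This is the matrix form of online mixed packing and covering, and the online factorization problem of Nikolov, Tang, and Ullman is a special case. We give a deterministic algorithm with competitive ratio $O(\log^3 d\,\log^2 k)$, which improves to $O(\log^3 d\,\log k)$ when $\Phi$ is a list of $k$ scalar packing constraints. For $d\ge k^3$ we show that both bounds are optimal up to one factor of $\log d$. As applications, we obtain polylogarithmically competitive online algorithms for private query release under arbitrary convex requirements on the error covariance, for matrix discrepancy in the spectral norm, and for the approximate $\gamma_2$ norm and margin complexity.
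\end{abstract}

\tableofcontents

\section{Introduction}

Consider a statistical agency that receives requests for tables, one at a time. Each request has its own accuracy requirement and must be served before the next one is seen. If the agency publishes linear measurements of its data with Gaussian noise, then the amount it has revealed is described by one positive semidefinite (PSD) matrix $X$, the precision matrix of the measurements. Measurements cannot be withdrawn, so $X$ only grows. Accuracy requires $X$ to be large, and privacy requires it to be small. How much does the agency lose by not knowing the requests in advance?

With a non-negative vector in place of $X$, this is online mixed packing and covering, which is well understood~\cite{ABFP13,ABC16}. Nikolov, Tang, and Ullman~\cite{NTU26} met the matrix version in their work on online factorization. They observed that the usual primal-dual method breaks down, because the matrix exponential is not monotone, and they solved the special case they needed by other means. We solve the general problem (Theorem~\ref{thm:main}), with a competitive ratio that is within one logarithmic factor of a lower bound (Theorem~\ref{thm:lb}). We first describe three consequences.

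\subsection{Private Query Release}

A dataset consists of $n$ elements of a universe $U$ of size $N$, and $h\in\R^U$ is its histogram. An algorithm is $(\eps,\delta)$-differentially private~\cite{DMNS06} if replacing one element raises the probability $p$ of any event to at most $e^\eps p+\delta$.

A \emph{request} is a pair $(Q_t,\mathcal S_t)$, where $Q_t$ is an $m_t\times N$ query matrix and $\mathcal S_t$ is a compact convex set of PSD $m_t\times m_t$ matrices. An algorithm \emph{meets} the request if, on every dataset, its error $e_t$ in estimating $Q_th$ satisfies $\E[e_te_t^T]\preceq\Sigma$ for some $\Sigma\in\mathcal S_t$. For example, one request may bound the total squared error of a table, and another the largest variance of a cell. A third may ask for a symmetric $m\times m$ matrix of statistics whose error $G$ has $\|\E G^2\|\le\alpha^2$ in the spectral norm. This last condition follows from $\E\|G\|^2\le\alpha^2$, and for Gaussian $G$ it implies $\E\|G\|=O(\alpha\sqrt{\log m})$.

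When all requests are known, the best Gaussian noise can be found by convex programming~\cite{ENU20,XDWZK21,NT24}. The online mechanism of~\cite{NTU26} handles requests that consist of one query and a bound on its variance, and Nikolov and Tang~\cite{NT26} extended its guarantee to adaptively chosen queries. General requests pose a further difficulty. A bound on the total error of a table does not say how the error should be distributed, and the best distribution depends on requests that have not arrived.

\begin{theorem}\label{thm:priv}
Let $0<\eps\le1$, $0<\delta\le\eps/6$, and $n\ge N/\eps$. There is an $(\eps,\delta)$-differentially private interactive algorithm with the following guarantee. Suppose that a non-adaptively chosen sequence of requests can be met by some offline $(\eps,\delta)$-differentially private algorithm on datasets of size $n$. Then the interactive algorithm answers each request on arrival, with mean zero Gaussian error of covariance at most $O(\log^4N\,\log(1/\delta))\cdot\Sigma_t$ for some $\Sigma_t\in\mathcal S_t$.
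\end{theorem}

The offline algorithm in this comparison is arbitrary. It need not be Gaussian or unbiased.

\subsection{Online Discrepancy Minimization}

In online matrix discrepancy, symmetric $m\times m$ matrices $A_1,\dots,A_T$ arrive in an order fixed in advance, and each must be given a sign $x_t$ on arrival. The aim is to keep the signed sums small in the spectral norm. The benchmark is the hereditary discrepancy
\[
\hdisc(A_1,\dots,A_T)=\max_{S\subseteq[T]}\ \min_{x\in\{\pm1\}^S}\Big\|\sum_{t\in S}x_tA_t\Big\|.
\]
For diagonal matrices, that is, for vectors in the $\ell_\infty$ norm, \cite{NTU26} comes within a factor $O(\log^4m\sqrt{\log(mT)})$ of this benchmark. Applying that result to a net of the unit sphere gives only a factor polynomial in $m$ for general matrices. We show that the ratio remains polylogarithmic.

\begin{theorem}\label{thm:disc}
There is a randomized online algorithm that, given $m$ and $T$, chooses signs such that, with probability at least $1-1/T$,
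\[
\max_{t\le T}\|x_1A_1+\dots+x_tA_t\|=O\big(\log^{7/2}m\,\sqrt{\log(mT)}\big)\cdot\hdisc(A_1,\dots,A_T).
\]
\end{theorem}

It is asked in~\cite{NTU26} whether one can compete with the best offline \emph{prefix} discrepancy instead. A short argument (Proposition~\ref{prop:prefix}) shows that this ratio is $\Omega(\sqrt m)$, already for diagonal matrices.

\subsection{Online Factorization}

The norm $\gamma_2(Q)$ is the least value of $\|R\|_{1\to2}$, the largest $\ell_2$ norm of a column of $R$, over factorizations $Q=LR$ in which the rows of $L$ have $\ell_2$ norm at most $1$. In many uses of this norm the matrix $Q$ is not fully specified. The approximate $\gamma_2$ norm, which appears in communication complexity~\cite{LS09} and local privacy~\cite{ENU20}, allows each entry to be perturbed. Margin complexity~\cite{LMSS07} only asks that each entry have a given sign and absolute value at least $1$. In both cases, and also when entries are missing, row $t$ may be any point of a convex set $S_t$.

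\begin{theorem}\label{thm:fact}
Suppose that non-empty closed convex sets $S_1,S_2,\ldots\subseteq\R^N$ arrive online. Let $\gamma^{(t)}$ be the infimum of $\gamma_2(Q)$ over $t\times N$ matrices whose $s$-th row lies in $S_s$ for every $s$. There is a deterministic algorithm that at step $t$ appends rows to a matrix $R_{t-1}$ to form $R_t$, and outputs a vector $\ell_t$, such that
\[
\|\ell_t\|_2\le1,\qquad R_t^T\ell_t\in S_t,\qquad \|R_t\|_{1\to2}=O(\log^2N)\cdot\gamma^{(t)}.
\]
Every deterministic algorithm has ratio $\Omega(\log^{3/2}N)$, even when each $S_t$ is a hyperplane.
\end{theorem}

When each $S_t$ is a single point, this is the transpose of the column arrival model of~\cite{NTU26}, where the ratio $O(\log^3N)$ is proved.

\subsection{Online Positive Semidefinite Programming}

Let $\Sym^d$ be the space of symmetric $d\times d$ matrices. We are given a linear map $\Phi:\Sym^d\to\Sym^k$ that sends non-zero PSD matrices to non-zero PSD matrices. A \emph{covering constraint} is a closed convex set $K$ of PSD matrices such that $X\in K$ and $X'\succeq X$ imply $X'\in K$. The basic example is $\{X\succeq0:\tr(AX)\ge1\}$ with $A\succeq0$.

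At step $t$ a non-empty covering constraint $K_t$ arrives, and the algorithm must output $X_t\in K_t$ with $X_t\succeq X_{t-1}$, where $X_0=0$. It is \emph{$\rho$-competitive} if, for every $t$,
\[
\|\Phi(X_t)\|\le\rho\cdot\OPT_t,\qquad\text{where}\quad \OPT_t=\min\{\|\Phi(X)\|:X\in K_1\cap\dots\cap K_t\}.
\]
We call $\Phi$ \emph{diagonal} if all its values are diagonal matrices. The objective is then $\max_{i\le k}\tr(P_iX)$ for some PSD matrices $P_i$, which corresponds to $k$ scalar packing constraints.

For $d$ scalar variables and linear constraints, the optimal ratio is $\Theta(\log d)$ when $k=1$~\cite{BN09}, and $O(\log d\,\log k)$ is achievable in general~\cite{ABC16}, improving on~\cite{ABFP13}. Elad, Kale, and Naor~\cite{EKN16} allow semidefinite covering constraints, with scalar variables and a linear objective. Eghbali, Saunderson, and Fazel~\cite{ESF18} maximize concave trace functions under a single scalar budget. For a growing matrix variable, the closest results are those of~\cite{NTU26}. There every constraint has the form $X\succeq qq^T$, and the ratio is $O(1)$ for the objective $\tr X$ and $O(\log^6d)$ for the objective $\max_iX_{ii}$. The first bound relies on the form of the constraints. The second is obtained by removing overloaded coordinates, an operation that is not available for a general $\Phi$.

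\subsubsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\Phi$ there is a deterministic online algorithm with competitive ratio $O(\log^3d\,\log^2k)$. If $\Phi$ is diagonal, the ratio is $O(\log^3d\,\log k)$.
\end{theorem}

The ratio does not depend on the number of constraints or on the size of their coefficients. The algorithm is efficient given an offline solver (Remark~\ref{rem:time}).

\begin{theorem}\label{thm:lb}
Let $k\ge2$ and $d\ge k^3$. For some $\Phi$, every online algorithm has competitive ratio $\Omega(\log^2d\,\log^2k)$. For some diagonal $\Phi$, every online algorithm has ratio $\Omega(\log^2d\,\log k)$. Both bounds hold for randomized algorithms against an oblivious adversary whose constraints have the form $z^TXz\ge1$.
\end{theorem}

Thus the matrix problem is strictly harder than the scalar one. We do not know whether the remaining factor of $\log d$ in Theorem~\ref{thm:main} can be removed.

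\subsubsection{Techniques}

The scalar algorithm of~\cite{ABC16} treats the gradient of a smoothed objective as a vector of prices that rise over time. It covers each constraint at the current prices, and pays $O(\log d)$ times the cost of the optimum at the final prices. For matrices \emph{no} algorithm has such a guarantee: the loss can be $\Omega(\sqrt d)$ (Proposition~\ref{prop:prices}). So this route stays closed even if one has a good algorithm for linear objectives.

Our algorithm separates choosing a solution from buying it. It keeps a tentative solution $Z_t$ that is free to decrease. This matrix satisfies all covering constraints so far, and it also satisfies the packing constraints up to a factor of $2$. The second property bounds the effect of any price increase on $Z_t$. Among such matrices we take one of maximum von Neumann entropy, measured in the coordinates given by the current prices. Entropy regularization is standard in online learning and competitive analysis~\cite{TRW05,BCN14}. Here it yields a ``clock'' $\tau_t$ with range $O(\log d)$ such that, for \emph{every} pair $s<t$, suitable square roots of $Z_s$ and $Z_t$ are at squared distance at most about $\tau_t-\tau_s$, at the prices of time $t$.

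We then buy the differences between these square roots along the dyadic intervals of the clock. This is the chaining argument of Rademacher and Menshov, familiar in privacy as the binary tree mechanism~\cite{DNPR10,CSS11}. Each $Z_t$ is dominated by a combination of $O(\log d)$ purchases. The three factors of $\log d$ come from the range of the clock, the number of scales, and the length of a chain. The dependence on $k$ comes from the rule that sets the prices, a form of multiplicative weights modified so that the weight matrix never decreases.

\section{Preliminaries}

\subsection{Notational Conventions}

Vectors are columns, $\|\cdot\|$ is the spectral norm, and $\ip AB=\tr(AB)$. We write $A\circ B$ for the entrywise product and $A^+$ for the pseudoinverse. A density matrix is a PSD matrix of trace $1$. The adjoint $\Phi^*$ is defined by $\ip{\Phi^*(W)}X=\ip W{\Phi(X)}$, and it also preserves positive semidefiniteness. The notation $a\lesssim b$ means $a=O(b)$. We assume $d,k,m,N\ge2$, which can be arranged by padding.

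\subsection{Two Matrix Facts}

The first fact extends the correspondence between growing matrices and online factorizations used in~\cite{NTU26}.

\begin{lemma}\label{lm:factor}
Let $0=X_0\preceq X_1\preceq\cdots$, and form $R_t$ by appending the rows of $(X_t-X_{t-1})^{1/2}$ to $R_{t-1}$, starting from an empty matrix. Then $R_t^TR_t=X_t$. If $\left(\begin{smallmatrix}X_t&Q^T\\Q&\Sigma\end{smallmatrix}\right)\succeq0$, then $L=QR_t^+$ satisfies $LR_t=Q$ and $LL^T\preceq\Sigma$. In particular, if $X_t\succeq qq^T$, then $q=R_t^T\ell$ for some $\ell$ with $\|\ell\|_2\le1$.
\end{lemma}
\begin{proof}
The identity $R_t^TR_t=X_t$ telescopes. By the Schur complement criterion, the block matrix is PSD exactly when the rows of $Q$ lie in the range of $X_t$ and $QX_t^+Q^T\preceq\Sigma$. The first condition gives $LR_t=Q$, and $LL^T=QX_t^+Q^T$. For the last claim take $Q=q^T$ and $\Sigma=1$.
\end{proof}

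The second fact is a standard form of Klein's inequality. Throughout, $\varphi(x)=x+x\ln(6/x)$, so that $\varphi'(x)=\ln(6/x)$.

\begin{lemma}\label{lm:klein}
For positive definite $M$ and $M'$,
\[
\tr\varphi(M')\le\tr\varphi(M)+\ip{\varphi'(M)}{M'-M}-\|M'^{1/2}-M^{1/2}\|_F^2 .
\]
\end{lemma}
\begin{proof}
For $x,y>0$, the bound $\ln(y/x)\ge2(1-\sqrt{x/y})$ gives
\[
\varphi(x)+\varphi'(x)(y-x)-\varphi(y)=y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2 .
\]
Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $M$ and $M'$, with eigenvalues $x_i$ and $y_j$. Apply the inequality to $x_i,y_j$, multiply by $(u_i^Tv_j)^2$, and sum over $i$ and $j$.
\end{proof}

\section{The Bounded Problem and Applications}

\subsection{The Bounded Problem}

As in~\cite{NTU26}, we work with a version of the problem in which a guess for the optimum is given. In this version we allow $K_t$ to be empty, in which case $\OPT_t=\infty$. The next lemma is proved in Section~\ref{sec:alg}.

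\begin{lemma}\label{lm:bounded}
For every $\gamma>0$ there is a deterministic online algorithm that, at each step $t$, either outputs $X_t\in K_t$ with $X_t\succeq X_{t-1}$ and $\|\Phi(X_t)\|\le\rho\gamma$, or correctly asserts that $\OPT_t>\gamma$ and stops. Here $\rho=O(\log^3d\,\log^2k)$, and $\rho=O(\log^3d\,\log k)$ if $\Phi$ is diagonal.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Output $0$ while it is feasible. At the first step where it is not, start the algorithm of Lemma~\ref{lm:bounded} with $\gamma=\OPT_t>0$. Whenever a run stops, double $\gamma$ and start a new run on the current constraint. Always output the sum of the latest outputs of all runs. This sum grows and lies in $K_t$. A run with guess $\gamma$ stops only if $\OPT_t>\gamma$, so the guesses sum to at most $4\OPT_t$. The ratio is therefore at most $4\rho$.
\end{proof}

\subsection{Application: Online Private Query Release}

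\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Fix $u_0\in U$ and subtract column $u_0$ of $Q_t$ from all its columns. Since $n$ is public, this changes $Q_th$ by a known vector. So we may assume that column $u_0$ is zero. Let $\Phi(X)$ be the diagonal part of $X\in\Sym^N$, and let
\[
K_t=\Big\{X:\begin{pmatrix}X&Q_t^T\\Q_t&\Sigma\end{pmatrix}\succeq0\text{ for some }\Sigma\in\mathcal S_t\Big\}.
\]
This is a covering constraint because $\mathcal S_t$ is compact and convex. Run Lemma~\ref{lm:bounded} with $\gamma=175\eps^2$, halting if it stops, and form $R_t$ by Lemma~\ref{lm:factor}.

For each new row $r$ of $R_t$, release $rh$ with independent $\mathcal N(0,\sigma^2)$ noise. The columns of $R_t$ have norm at most $\sqrt{\rho\gamma}$, so the released values have total $\ell_2$ sensitivity at most $\Delta=2\sqrt{\rho\gamma}$. The online Gaussian mechanism is $(\eps,\delta)$-differentially private when $\sigma^2=2\Delta^2(\eps+\ln(1/\delta))/\eps^2$ (see~\cite{NTU26}), and this value is $O(\log^4N\log(1/\delta))$. Answer request $t$ by applying $Q_tR_t^+$ to the released vector. By Lemma~\ref{lm:factor}, the answer is unbiased and has covariance at most $\sigma^2\Sigma_t$ for some $\Sigma_t\in\mathcal S_t$.

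It remains to show that $\OPT_t\le\gamma$ when a private offline algorithm meets the first $t$ requests. We adapt the covariance argument of~\cite{KRSU10,ENU20}. Stack these requests' matrices into one matrix $Q$ with columns $q_u$. Let $s=\lfloor1/\eps\rfloor$. Draw independent uniform bits $b_u$ for $u\ne u_0$, take $sb_u$ copies of each $u$, and fill the dataset up to size $n$ with copies of $u_0$. Let $\xi$ be the error of the offline algorithm, and let $\Sigma=\E[\xi\xi^T]$, averaging over the dataset as well. By convexity, the diagonal block of $\Sigma$ for request $j$ is dominated by an element of $\mathcal S_j$.

Fix a vector $\theta$ and an element $u$ with $\theta^Tq_u\ne0$, and condition on all bits except $b_u$. Then $\hat b=b_u+\theta^T\xi/(s\,\theta^Tq_u)$ is a function of the algorithm's output. Let $p_0=\Pr[\hat b\ge\frac12\mid b_u=0]$ and $p_1=\Pr[\hat b<\frac12\mid b_u=1]$. The two datasets differ in $s$ elements, so
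\[
1-p_1\le e^{s\eps}p_0+se^{s\eps}\delta\le ep_0+\tfrac12 .
\]
Hence $p_0+p_1\ge1/(2e)$ and $\E(\hat b-b_u)^2\ge1/(16e)$. Since $s\ge1/(2\eps)$ and $64e<175$, we get $\theta^T\Sigma\theta\ge(\theta^Tq_u)^2/\gamma$.

Thus every $q_u$ lies in the range of $\Sigma$ and satisfies $q_u^T\Sigma^+q_u\le\gamma$. The matrix $X=Q^T\Sigma^+Q$ therefore has $\|\Phi(X)\|\le\gamma$ and $\left(\begin{smallmatrix}X&Q^T\\Q&\Sigma\end{smallmatrix}\right)\succeq0$. Passing to principal submatrices shows that $X\in K_1\cap\dots\cap K_t$.
\end{proof}

\subsection{Application: Online Matrix Discrepancy}

A random vector $u$ is $c$-subgaussian if $\E\exp((\theta^Tu)^2/c^2)\le2$ for all unit vectors $\theta$. Following~\cite{NTU26}, we choose signs with the algorithm of Kulkarni, Reis, and Rothvoss.

\begin{lemma}[\cite{KRR24}]\label{lm:krr}
There is an online algorithm that, for any obliviously chosen vectors $\ell_1,\dots,\ell_T$ of $\ell_2$ norm at most $1$, chooses random signs such that every sum $x_1\ell_1+\dots+x_t\ell_t$ is $10$-subgaussian.
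\end{lemma}

\begin{lemma}\label{lm:series}
Let $u$ be $10$-subgaussian, let $B_i\in\Sym^m$, and let $v=\|\sum_iB_i^2\|^{1/2}$. For every $s\ge0$, with probability at least $1-2e^{-s^2}$ we have $\|\sum_iu_iB_i\|\lesssim v(\sqrt{\log m}+s)$.
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector. Talagrand's comparison inequality~\cite[Section 8.6]{Ver18} states that, for any bounded set $\Theta$, with the given probability,
\[
\sup_{\theta\in\Theta}|\theta^Tu|\lesssim\E\sup_{\theta\in\Theta}|\theta^Tg|+s\sup_{\theta\in\Theta}\|\theta\|_2 .
\]
Take $\Theta=\{(z^TB_iz)_i:\|z\|_2=1\}$. Its elements have norm at most $v$, and $\E\|\sum_ig_iB_i\|\le v\sqrt{2\ln(2m)}$ by~\cite[Chapter 4]{Tro15}.
\end{proof}

The next lemma is a volume argument of the kind used in~\cite{NTZ13,DNTT18}.

\begin{lemma}\label{lm:volume}
Suppose that every subset of $b_1,\dots,b_T\in\R^d$ has a signed sum of $\ell_2$ norm at most $H$. Then there is a matrix $X$ with $X\succeq b_tb_t^T$ for all $t$ and $\tr X\lesssim H^2\log^2d$.
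\end{lemma}
\begin{proof}
By semidefinite duality~\cite{NT24,NTU26}, the least such trace is the maximum of $(\tr Y^{1/2})^2$ over $Y=\sum_ty_tb_tb_t^T$, where $y$ is a probability vector. Fix such a $Y$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$.

By the rounding theorem of~\cite{LSV86}, which holds in any norm, every point of the parallelepiped spanned by $j$ of the vectors is within distance $H$ of one of its $2^j$ vertices. The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$, so the Gram determinant of any $j$ of the vectors is at most $(8\pi eH^2/j)^j$. By the Cauchy--Binet formula, the $j$-th elementary symmetric polynomial of $\mu_1,\dots,\mu_d$ is at most $(8\pi eH^2/j)^j/j!$. It is also at least $\mu_j^j$. Hence $\sqrt{\mu_j}\le14H/j$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Identify $\Sym^m$ with $\R^d$, $d=m(m+1)/2$, through an orthonormal basis $E_1,\dots,E_d$. Let $a_t$ be the vector of $A_t$, and define $\Phi(X)=\sum_{i,j}X_{ij}E_iE_j$. If $a$ is the vector of $A$, then $\Phi(aa^T)=A^2$, so $\Phi$ is admissible. Let $K_t=\{X:X\succeq a_ta_t^T\}$ and $H=\hdisc(A_1,\dots,A_T)$.

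We first show that $\OPT_T\lesssim H^2\log^2m$. By the minimax theorem, it suffices to find, for each density matrix $W$, a feasible $X$ with $\ip W{\Phi(X)}\lesssim H^2\log^2m$. Let $W'=(W+I/m)/2$, $C=\Phi^*(W')\succ0$, and $b_t=C^{1/2}a_t$. For any coefficients $x_t$,
\[
\Big\|\sum_tx_tb_t\Big\|_2^2=\Big\langle W',\Big(\sum_tx_tA_t\Big)^2\Big\rangle\le\Big\|\sum_tx_tA_t\Big\|^2 .
\]
So Lemma~\ref{lm:volume} applies to the $b_t$ and gives a matrix $X'$. Then $X=C^{-1/2}X'C^{-1/2}$ is feasible, and $\ip W{\Phi(X)}\le2\ip CX=2\tr X'$, as required.

Now run the algorithm of Theorem~\ref{thm:main}, so that $\|\Phi(X_T)\|\lesssim H^2\log^7m$. By Lemma~\ref{lm:factor}, at step $t$ we can write $a_t=R_t^T\ell_t$ with $\|\ell_t\|_2\le1$. Pad $\ell_t$ with zeros and choose $x_t$ by Lemma~\ref{lm:krr}. Let $B_i$ be the symmetric matrix whose vector is row $i$ of $R_T$. These matrices do not depend on the signs, and $\sum_iB_i^2=\Phi(X_T)$. Moreover $\sum_{j\le t}x_jA_j=\sum_iu_iB_i$ for $u=\sum_{j\le t}x_j\ell_j$. Apply Lemma~\ref{lm:series} with $s=\sqrt{\ln(2T^2)}$ and take a union bound over $t$.
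\end{proof}

\subsection{Application: Online Factorization}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fact}]
Let $\Phi(X)$ be the diagonal part of $X\in\Sym^N$, and let $K_t=\{X:X\succeq qq^T\text{ for some }q\in S_t\}$. This set is convex because $X\succeq qq^T$ is equivalent to $\left(\begin{smallmatrix}X&q\\q^T&1\end{smallmatrix}\right)\succeq0$. It is closed because $S_t$ is closed and $\|q\|_2^2\le\tr X$. If $Q=LR$ and the rows of $L$ have norm at most $1$, then $R^TR\succeq qq^T$ for every row $q^T$ of $Q$. Hence $\OPT_t\le(\gamma^{(t)})^2$. Theorem~\ref{thm:main} and Lemma~\ref{lm:factor} now give $R_t$ and $\ell_t$ with $\|R_t\|_{1\to2}^2=\|\Phi(X_t)\|\lesssim\log^4N\cdot(\gamma^{(t)})^2$.
\end{proof}

\section{The General Algorithm}\label{sec:alg}

This section proves Lemma~\ref{lm:bounded}. After dividing $\Phi$ by $\gamma$, we may assume that $\gamma=1$.

\subsection{Weights That Never Decrease}

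We need prices for the packing constraints that increase in the semidefinite order. For diagonal $\Phi$, ordinary multiplicative weights suffice. In general we use the next lemma. It can be seen as a deterministic counterpart of Junge's dual Doob inequality~\cite{Jun02}, in which the same squared logarithm appears~\cite{JX05}.

\begin{lemma}\label{lm:weights}
Suppose that $k\times k$ matrices $0\preceq B_t\preceq I$ arrive online. One can compute $I/k=W_1\preceq W_2\preceq\cdots$, with $W_{t+1}$ depending only on $B_1,\dots,B_t$, such that
\[
\tr W_{t+1}=\tr W_t+\ip{W_t}{B_t},
\]
and $\|B_1+\dots+B_t\|\le\Lambda$ whenever $\tr W_{t+1}\le2$. Here $\Lambda=4(1+\ln2k)\ln2k$, and $\Lambda=2\ln2k$ if all $B_t$ are diagonal.
\end{lemma}
\begin{proof}
Write $W=W_t$ and $B=B_t$ in an eigenbasis of $W$, and let $e^{y_1},\dots,e^{y_k}$ be the eigenvalues of $W$. With $g(u)=\max(1-|u|,0)$, set
\[
W_{t+1}=W+\Delta,\qquad\Delta=W^{1/2}(G\circ B)W^{1/2},\qquad G_{ij}=g(y_i-y_j).
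\]
The matrix $G$ is the Gram matrix of the indicator functions of the intervals $[y_i,y_i+1]$. By the Schur product theorem, $0\preceq G\circ B\preceq G\circ I=I$, so $0\preceq\Delta\preceq W$. Also $\tr\Delta=\ip WB$. If all $B_t$ are diagonal, then $W_{t+1}=W_t(I+B_t)$, and the claim follows from $\ln(1+b)\ge b/2$ on $[0,1]$.

For the general case, let $Y=(W+sI)^{-1/2}\Delta(W+sI)^{-1/2}$ with $s\ge0$. Since $0\preceq Y\preceq I$, we have $I-(I+Y)^{-1}\succeq Y/2$. Therefore
\begin{align*}
\ln(W+\Delta)-\ln W&=\int_0^\infty\big[(W+sI)^{-1}-(W+\Delta+sI)^{-1}\big]\,ds\\
&\succeq\frac12\int_0^\infty(W+sI)^{-1}\Delta(W+sI)^{-1}\,ds=\frac12\,F\circ B,
\end{align*}
where $F_{ij}=f(y_i-y_j)$ and $f(u)=g(u)\cdot\frac{u/2}{\sinh(u/2)}$. The second factor of $f$, evaluated at $y_i-y_j$, is the inner product in $L^2(0,\infty)$ of the functions $s\mapsto e^{y_i/2}/(e^{y_i}+s)$ and $s\mapsto e^{y_j/2}/(e^{y_j}+s)$. So both factors are positive definite functions on $\R$, and $f$ has a non-negative Fourier transform by Bochner's theorem. Moreover, $f$ vanishes for $|u|\ge1$, and $\int f\ge\frac12$.

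Suppose that $\tr W\le2$. Since $W\succeq I/k$, we have $|y_i-y_j|\le\ln2k$. Let $P=1+\ln2k$. The periodic function $\sum_{j\in\mathbb Z}f(u+jP)$ agrees with $f$ for $|u|\le\ln2k$. It is Lipschitz, so it equals its Fourier series. All coefficients of this series are non-negative, and the constant term is at least $1/(2P)$. Each term contributes a PSD matrix to $F$, so $F\succeq\mathbf 1\mathbf 1^T/(2P)$. By the Schur product theorem again,
\[
\ln W_{t+1}-\ln W_t\succeq B_t/(4P).
\]
If $\tr W_{t+1}\le2$, this holds at every step up to $t$. Summing gives $B_1+\dots+B_t\preceq4P(\ln W_{t+1}-\ln W_1)\preceq4P\ln(2k)I$.
\end{proof}

\subsection{Tentative Solutions and the Clock}

Let $W_0$ maximize $\det\Phi^*(W)$ over density matrices, as in $D$-optimal design~\cite{KW60}, and put $C_0=\Phi^*(W_0)$. Our assumption on $\Phi$ gives $\Phi^*(I)\succ0$, so $C_0\succ0$. First-order optimality gives $\ip{\Phi(C_0^{-1})}W\le\ip{\Phi(C_0^{-1})}{W_0}=d$ for every density matrix $W$. Hence
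\[
E:=C_0^{-1}/d\qquad\text{satisfies}\qquad\Phi(E)\preceq I .
\]
Define
\[
\mathcal F_t=\{Z\in K_1\cap\dots\cap K_t:\ Z\succeq E,\ \Phi(Z)\preceq2I\}.
\]
These sets are compact, convex, and decreasing in $t$. If $\OPT_t\le1$, then adding $E$ to an optimal solution gives a point of $\mathcal F_t$.

At step $t\ge1$ the algorithm holds the matrix $W_t$ of Lemma~\ref{lm:weights}, for inputs $B_1,\dots,B_{t-1}$ specified below. Its prices are $C_t=C_0+\Phi^*(W_t)$. Let
\[
\Psi(C,Z)=\tr\varphi(C^{1/2}ZC^{1/2}),\qquad\kappa=\ln(6d),\qquad J=\lceil\log_2(2d)\rceil .
\]
The \emph{tentative solution} is any $Z_t\in\mathcal F_t$ such that
\begin{equation}\label{eq:opt}
\ip{\nabla_Z\Psi(C_t,Z_t)}{Z-Z_t}\le2^{-J}\qquad\text{for all }Z\in\mathcal F_t .
\end{equation}
For instance, the maximizer of $\Psi(C_t,\cdot)$ on $\mathcal F_t$ qualifies. The \emph{clock} is
\[
\tau_t=6(\kappa+1)-\Psi(C_t,Z_t)+(2\kappa+8)(\tr W_t-1).
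\]

Suppose that $\tr W_t\le2$, and let $Z\in\mathcal F_t$. Then $\ip{C_t}Z=\ip{W_0+W_t}{\Phi(Z)}\le6$, and $Z\succeq E\succeq C_t^{-1}/d$. Consequently,
\begin{equation}\label{eq:range}
\text{$C_t^{1/2}ZC_t^{1/2}$ has trace at most $6$ and all its eigenvalues in $[1/d,6]$.}
\end{equation}
On this interval $0\le\varphi'(x)\le\kappa$ and $0\le\varphi(x)\le(\kappa+1)x$. It follows that $0\le\Psi(C_t,Z)\le6(\kappa+1)$, and so
\begin{equation}\label{eq:clock}
0\le\tau_t\le8\kappa+14 .
\end{equation}

The key lemma compares any two tentative solutions at the \emph{later} prices.

\begin{lemma}\label{lm:bridge}
Let $s<t$ and $\tr W_t\le2$. From $C_s,Z_s,Z_t$ one can compute a PSD matrix $D=D_{s,t}$ such that
\begin{enumerate}
\item $\sqrt{x^TZ_tx}\le\sqrt{x^TZ_sx}+\sqrt{x^TDx}$ for all $x\in\R^d$;
\item $\Phi(D)\preceq8I$;
\item $\ip{C_t}D\le\tau_t-\tau_s+2^{-J}$.
\end{enumerate}
\end{lemma}
\begin{proof}
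Let $M=C_s^{1/2}Z_sC_s^{1/2}$ and $M'=C_s^{1/2}Z_tC_s^{1/2}$, and put
\[
V=C_s^{-1/2}M^{1/2},\qquad V'=C_s^{-1/2}M'^{1/2},\qquad D=(V'-V)(V'-V)^T .
\]
Then $VV^T=Z_s$ and $V'V'^T=Z_t$. The first claim is the triangle inequality $\|V'^Tx\|_2\le\|V^Tx\|_2+\|(V'-V)^Tx\|_2$. The second follows from $D\preceq2Z_s+2Z_t$.

For the third claim, note that $Z_t\in\mathcal F_s$. So \eqref{eq:opt} at step $s$ gives $\ip{\varphi'(M)}{M'-M}\le2^{-J}$, and Lemma~\ref{lm:klein} gives
\begin{equation}\label{eq:a}
\ip{C_s}D=\|M'^{1/2}-M^{1/2}\|_F^2\le\Psi(C_s,Z_s)-\Psi(C_s,Z_t)+2^{-J}.
\end{equation}
We now pass to the later prices. Let $\omega=\tr(W_t-W_s)$. The matrices $C^{1/2}ZC^{1/2}$ and $Z^{1/2}CZ^{1/2}$ have the same eigenvalues, so $\Psi(C,Z)=\tr\varphi(Z^{1/2}CZ^{1/2})$. Apply Lemma~\ref{lm:klein} to the pair $Z_t^{1/2}C_sZ_t^{1/2}\preceq Z_t^{1/2}C_tZ_t^{1/2}$. By \eqref{eq:range}, $\varphi'$ is at most $\kappa$ on the spectrum of the first matrix, so
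\begin{equation}\label{eq:b}
\Psi(C_t,Z_t)-\Psi(C_s,Z_t)\le\kappa\ip{C_t-C_s}{Z_t}=\kappa\ip{W_t-W_s}{\Phi(Z_t)}\le2\kappa\omega .
\end{equation}
By the second claim,
\begin{equation}\label{eq:c}
\ip{C_t-C_s}D=\ip{W_t-W_s}{\Phi(D)}\le8\omega .
\end{equation}
Together, \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:c} give
\[
\ip{C_t}D\le\Psi(C_s,Z_s)-\Psi(C_t,Z_t)+(2\kappa+8)\omega+2^{-J}=\tau_t-\tau_s+2^{-J}.\qedhere
\]
\end{proof}

Inequalities \eqref{eq:b} and \eqref{eq:c} are the reason for keeping the tentative solution inside the packing constraints.

\subsection{Buying the Differences}

A dyadic interval of scale $j$ is an interval $[i2^{-j},(i+1)2^{-j})$ with $i\in\mathbb Z$. Step $t$ \emph{opens} an interval if the interval contains $\tau_t$ and no earlier value of the clock. The \emph{level} $j(t)$ is the least $j\in\{0,\dots,J\}$ such that $t$ opens an interval of scale $j$. If there is no such $j$, we set $j(t)=J+1$ and call the step \emph{idle}.

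If $j(t)\ge1$, the interval of scale $j(t)-1$ that contains $\tau_t$ was opened by an earlier step. We call that step the \emph{parent} $p(t)$. By definition,
\begin{equation}\label{eq:parent}
j(p(t))<j(t)\qquad\text{and}\qquad|\tau_t-\tau_{p(t)}|<2^{1-j(t)} .
\end{equation}
Let $b=6(J+1)(8\kappa+15)$. The algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\begin{framed}
On arrival of $K_t$:
\begin{enumerate}
\item If $\mathcal F_t=\emptyset$, assert that $\OPT_t>1$ and stop.
\item Set $C_t=C_0+\Phi^*(W_t)$, find $Z_t$ satisfying \eqref{eq:opt}, and compute $\tau_t$ and $j(t)$.
\item Set $D_t=Z_t$ if $j(t)=0$, and $D_t=D_{p(t),t}$ otherwise.
\item Set $B_t=0$ if $t$ is idle, and $B_t=\Phi(D_t)/b$ otherwise. Obtain $W_{t+1}$ from Lemma~\ref{lm:weights}.
\item Output $X_t=(J+2)\Big(E+\sum_{s\le t,\ s\text{ not idle}}D_s\Big)$.
\end{enumerate}
\end{framed}
\caption{The algorithm for the bounded problem.}\label{fig:alg}
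\end{figure}

\begin{proof}[Proof of Lemma~\ref{lm:bounded}]
The assertion in line 1 is correct by the definition of $\mathcal F_t$, and the outputs clearly grow.

\emph{The weights stay bounded.} We show by induction that $\tr W_t\le2$. This holds for $t=1$. Assume it up to step $t$, and let $s\le t$. Then $\Phi(D_s)\preceq8I$, so $0\preceq B_s\preceq I$. If $j(s)=0$, then $\ip{C_s}{D_s}\le6$ by \eqref{eq:range}. If $j(s)\ge1$, then Lemma~\ref{lm:bridge} and \eqref{eq:parent} give
\begin{equation}\label{eq:cost}
\ip{C_s}{D_s}\le2^{1-j(s)}+2^{-J}.
\end{equation}
So every step $s$ of level $j\le J$ has $\ip{C_s}{D_s}\le6\cdot2^{-j}$. Each such step opens its own interval of scale $j$, and by \eqref{eq:clock} there are at most $2^j(8\kappa+15)$ of these. Therefore
\[
\tr W_{t+1}=1+\sum_{s\le t}\ip{W_s}{B_s}\le1+\frac1b\sum_{s\le t,\ s\text{ not idle}}\ip{C_s}{D_s}\le1+\frac{6(J+1)(8\kappa+15)}b=2 .
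\]

\emph{The covering constraint holds.} Follow parents from $t$ to obtain steps $t=t_0>t_1>\dots>t_r$ with $j(t_r)=0$. The levels strictly decrease along this chain, so it has at most $J+2$ steps, and only $t_0$ can be idle. By the first claim of Lemma~\ref{lm:bridge}, $\sqrt{x^TZ_tx}\le\sum_i\sqrt{x^TD_{t_i}x}$ for all $x$. The Cauchy--Schwarz inequality then gives
\[
Z_t\preceq(J+2)\sum_{i=0}^rD_{t_i}.
\]
If $t$ is idle, then \eqref{eq:cost} gives $\ip{C_0}{D_t}\le\ip{C_t}{D_t}\le2^{1-J}\le1/d$. This implies $C_0^{1/2}D_tC_0^{1/2}\preceq I/d$, that is, $D_t\preceq E$. Whether or not $t$ is idle, we get $Z_t\preceq X_t$. Since $Z_t\in K_t$, also $X_t\in K_t$.

\emph{The objective is small.} By Lemma~\ref{lm:weights} and $\Phi(E)\preceq I$,
\[
\|\Phi(X_t)\|\le(J+2)\big(1+b\,\|B_1+\dots+B_t\|\big)\le(J+2)(1+b\Lambda)\lesssim\Lambda\log^3d .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:time}
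The Frank--Wolfe method finds a point satisfying \eqref{eq:opt} with $O(d^3\log d)$ linear optimizations over $\mathcal F_t$. Indeed, in the variable $C_t^{1/2}ZC_t^{1/2}$ and the Frobenius norm, \eqref{eq:range} shows that the feasible set has diameter at most $12$ and the Hessian of $\Psi$ has norm at most $d$. While \eqref{eq:opt} fails, one iteration raises $\Psi$ by at least $4^{-J}/(288d)$, and $\Psi$ has range $O(\log d)$. Apart from computing $W_0$ once, the remaining work consists of spectral decompositions and matrix products.
\end{remark}

\section{Lower Bounds}

Each lower bound uses a random input that is drawn before the algorithm starts. We may therefore fix the algorithm's random choices.

\subsection{The Competitive Ratio}

Our main tool is the triangular truncation of the Hilbert matrix~\cite{KP70}, which Junge and Xu~\cite{JX05} used to prove lower bounds for non-commutative martingale inequalities. Let $P_t$ be the projection onto the first $t$ coordinates.

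\begin{lemma}\label{lm:gadget}
Let $\sigma$ be uniform in $\{\pm1\}^m$, let $v=\sigma/\sqrt m$, and for $t\in[m]$ let $g_t\in\R^m$ have coordinates $g_t(j)=\sigma_j/(\pi(t-j+\frac12))$. Then
\begin{enumerate}
\item $\sum_tg_tg_t^T\preceq I$;
\item given $\sigma_1,\dots,\sigma_t$, the means of $g_t$ and $v$ are $P_tg_t$ and $P_tv$;
\item the numbers $\beta_t=g_t^TP_tv>0$ do not depend on $\sigma$, and $\Gamma_m:=\sum_t\beta_t^2\ge\pi^{-2}\ln^2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $1/(\pi(j+\frac12))$, $j\in\mathbb Z$, are the Fourier coefficients of $ie^{-i\theta/2}$ on $(0,2\pi)$. This function has modulus $1$, so their Toeplitz matrices have norm at most $1$. This proves the first claim, and the second is immediate. For the third, $\pi\sqrt m\,\beta_t=\sum_{j=0}^{t-1}(j+\frac12)^{-1}\ge1+\ln t$, and the average of $1+\ln t$ over $t\in[m]$ is at least $\ln m$.
\end{proof}

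We will use Jensen's inequality in the following form. If $X\succeq0$ is determined by the information revealed so far, and a random vector $z$ has conditional mean $\bar z$, then
\begin{equation}\label{eq:jensen}
\E\,z^TXz\ge\E\,\bar z^TX\bar z .
\end{equation}
The inequality remains true when $X$ on the left is replaced by any later output of the algorithm, since outputs only grow.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $m=\lfloor d/k^2\rfloor$, so that $m\ge2$ and $\log m\gtrsim\log d$. Both constructions use at most $d$ coordinates. We account for the unused ones by adding the sum of their diagonal entries, times $I$, to $\Phi(X)$. This does not change the optimum and cannot help the algorithm. Both constructions proceed in rounds of $m$ steps. Round $r$ uses an independent copy $v_r,g_{r,1},\dots,g_{r,m}$ of the vectors of Lemma~\ref{lm:gadget}, and its $t$-th step reveals only the first $t$ signs of that copy.

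\emph{General $\Phi$.} The variable has $k$ diagonal blocks $X^{(1)},\dots,X^{(k)}$, each acting on $\R^k\otimes\R^m$. Define $\Phi$ by
\[
\ip W{\Phi(X)}=\sum_r\ip{W\otimes I}{X^{(r)}}.
\]
Take one more independent copy of Lemma~\ref{lm:gadget}, in dimension $k$, and denote it by $v',g'_r,\beta'_r$. Step $t$ of round $r\in[k]$ presents the constraint
\[
z_{r,t}^TX^{(r)}z_{r,t}\ge(\beta'_r\beta_t)^2,\qquad z_{r,t}=P_rv'\otimes P_tg_{r,t}.
\]
The block diagonal matrix with blocks $(g'_r\otimes v_r)(g'_r\otimes v_r)^T$ satisfies all constraints. Its image under $\Phi$ is $\sum_rg'_r(g'_r)^T\preceq I$, so $\OPT\le1$.

At step $t$ of round $r$, the conditional mean of $v'\otimes g_{r,t}$ is $z_{r,t}$. By the first claim of Lemma~\ref{lm:gadget} and \eqref{eq:jensen}, the final output $X$ satisfies
\[
\E\|\Phi(X)\|\ge\E\,v'^T\Phi(X)v'\ge\sum_{r,t}\E\,(v'\otimes g_{r,t})^TX^{(r)}(v'\otimes g_{r,t})\ge\Gamma_k\Gamma_m\gtrsim\log^2k\,\log^2d .
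\]

\emph{Diagonal $\Phi$.} We combine Lemma~\ref{lm:gadget} with repeated halving, as in the scalar lower bound of~\cite{ABFP13}. We may assume that $k$ is a power of $2$. The variable acts on $\R^k\otimes\R^m$, and $\Phi(X)_{ii}$ is the trace of its $i$-th diagonal $m\times m$ block. There are $\log_2k$ rounds. Let $I_1=[k]$, and let $I_{r+1}$ be a uniformly random half of $I_r$, revealed after round $r$. Let $\chi_r\in\R^k$ have independent uniform entries $\pm1/|I_r|$ on $I_r$ and zeros elsewhere. Step $t$ of round $r$ presents
\[
z_{r,t}^TXz_{r,t}\ge\beta_t^2,\qquad z_{r,t}=\chi_r\otimes P_tg_{r,t}.
\]
Let $w_r$ equal $2\,\mathrm{sign}(\chi_r)$ on $I_r\setminus I_{r+1}$ and zero elsewhere, and let $x_r=w_r\otimes v_r$. Then $z_{r,t}^Tx_r=\beta_t$, so $\sum_rx_rx_r^T$ is feasible. The $x_r$ have disjoint supports, so the diagonal entries of this matrix are at most $4/m$, and $\OPT\le4$.

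Let $Y_r$ be the output at the end of round $r$, with $Y_0=0$. Let $\mu_r$ be the expected average of $\Phi(Y_r)_{ii}$ over $i\in I_r$, with $\mu_0=0$. It is also the expected average over $i\in I_{r+1}$. By Lemma~\ref{lm:gadget} and \eqref{eq:jensen},
\[
\Gamma_m\le\E\ip{\chi_r\chi_r^T\otimes I}{Y_{r-1}}+\E\ip{\chi_r\chi_r^T\otimes I}{Y_r-Y_{r-1}}.
\]
The signs of $\chi_r$ are independent of $Y_{r-1}$, so the first term equals $\mu_{r-1}/|I_r|$. The second is at most $\mu_r-\mu_{r-1}$, because $\chi_r\chi_r^T$ is dominated by $1/|I_r|$ times the projection onto the coordinates in $I_r$. Thus $\mu_r\ge\Gamma_m+(1-1/|I_r|)\mu_{r-1}$. Since $\prod_{j\ge1}(1-2^{-j})>\frac14$, the last $\mu_r$ is at least $\frac14\Gamma_m\log_2k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fact}]
Use the last construction with $k=m$ the largest power of $2$ not exceeding $\sqrt N$, and present the hyperplanes $\{q:z_{r,t}^Tq=\beta_t\}$. The matrix with rows $x_r^T$ is an offline right factor whose squared column norms are at most $4/m$. For any online factorization, the growing matrices $R^TR$ satisfy the constraints of the construction. Hence $\E\|R\|_{1\to2}^2\ge\Gamma_m\log_2k/(4m)$ at the end, and the squared ratio is $\Omega(\log^3N)$.
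\end{proof}

\subsection{Rising Prices}

The next result shows that the scalar reduction to a linear objective has no matrix analogue.

\begin{proposition}\label{prop:prices}
Let $d=m^2$. There is a random sequence of covering constraints $K_1,\dots,K_m$ and prices $I=C_1\preceq\dots\preceq C_m$, with $C_t$ revealed together with $K_t$, for which the following holds. Some matrix $X^*$ satisfying all constraints has $\ip{C_m}{X^*}=1$, but every online algorithm has $\E\sum_t\ip{C_t}{X_t-X_{t-1}}\ge\sqrt d/10$.
\end{proposition}
\begin{proof}
Split the coordinates into $m$ blocks of size $m$. Let $\sigma$ be uniform in $\{\pm1\}^d$, and let $z_t$ equal $\sigma$ on block $t$ and zero elsewhere. Let $\Pi_t$ project onto the vectors of $\mathrm{span}(z_1,\dots,z_t)$ that are orthogonal to $\sigma$. Take $C_t=I+m\Pi_t$ and the constraint $z_t^TXz_t\ge1$. The matrix $X^*=\sigma\sigma^T/d$ has the stated properties.

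The vector $z_t-\Pi_tz_t=(z_1+\dots+z_t)/t$ has squared norm $m/t$. So for $t\ge m/2$ we have $z_tz_t^T\preceq(2m/t)I+2m\Pi_t\preceq4C_t$, and
\[
1\le z_t^TX_tz_t\le z_t^TX_{t-1}z_t+4\ip{C_t}{X_t-X_{t-1}}.
\]
Since $z_t$ is independent of $X_{t-1}$, the first term on the right has expectation at most the expected trace of block $t$ of $X_m$. Let $c$ be the algorithm's expected payment. Summing over $t\ge m/2$ and using $\E\tr X_m\le c$ gives $m/2\le5c$.
\end{proof}

\subsection{Prefix Discrepancy}

\begin{proposition}\label{prop:prefix}
For $m\ge128$ there is a random sequence of $3m$ vectors in $\R^m$ with the following properties. It always has a signing whose prefix sums have $\ell_\infty$ norm at most $2$. For every online algorithm, with probability at least $3/4$ some signed prefix sum has $\ell_\infty$ norm at least $\sqrt m/8$.
\end{proposition}
\begin{proof}
Present $m$ independent triples $(a,b,a+\sigma b)$, where $a,b\in\{\pm1\}^m$ and $\sigma\in\{\pm1\}$ are uniform and independent. Offline, sign each triple by $(1,\sigma,-1)$.

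An online algorithm with current sum $y$ adds $c_1a+c_2b$ to it during a triple, where $c_1,c_2\in\{0,\pm2\}$. With probability $\frac12$, the product of its first two signs differs from $\sigma$. In that case exactly one of $c_1,c_2$ is non-zero, and the added vector has squared norm $4m$. Also $\E|y^Ta|=\E|y^Tb|\le\|y\|_2$. So the expected increase of $\|y\|_2^2$ is at least $2m-8\|y\|_2$.

Let $\nu$ be the number of triples until $\|y\|_2$ first exceeds $m/8$, capped at $m$. Each of these triples has expected increase at least $m$, and after them $\|y\|_2\le m/8+4\sqrt m\le m/2$. Hence $m\,\E\nu\le m^2/4$. With probability at least $3/4$ we have $\nu<m$, and then $\|y\|_\infty\ge\|y\|_2/\sqrt m>\sqrt m/8$.
\end{proof}

\end{document}
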